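# Inexact Newton regularizations without uniform convexity: a unified convergence analysis for convex stability terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the unified convergence theory of Margotti, Pauleti, and Rieder for inexact Newton regularizations from uniformly convex penalties to convex penalties with compact Bregman sublevel sets, in the norm, weak, or weak\* sequential sense. The $\ell^1$-norm and box-constrained total variation are included. Under the tangential cone condition and generic assumptions on the steps, the iterates converge along subsequences, together with their penalty values and Bregman distances. For noisy data we require either a compactness condition on the derivative or a stability condition on the dual iterates. For every cone constant below one, the assumptions on the steps are met by a method with a line search and a primal-dual test for the inner solver. This method is stable if the data space is Fréchet smooth and the penalty has the Kadec property. For continuous penalties of superlinear growth on separable reflexive spaces, the Kadec property is also necessary for norm convergence, already for compact linear problems.

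*Key words and phrases.* Nonlinear inverse problems; inexact Newton regularization; Bregman distances; Kadec property; Banach spaces.

## 1. Introduction

This paper concerns the stable solution of an ill-posed equation
$$F(x)=y, \tag{1}$$
with a nonlinear operator $F\colon\mathcal D(F)\subseteq X\to Y$ between real Banach spaces, from data $y^\delta$ of known accuracy,
$$\|y-y^\delta\|\le\delta. \tag{2}$$

Inexact Newton regularizations go back to Hanke [7] and Rieder [19], who introduced the name REGINN. An outer iteration linearizes (1), and an inner iteration solves the linear equation approximately. Lechleiter and Rieder [15] analyzed these methods in Hilbert spaces under generic assumptions on the inner iteration.

In Banach spaces, prior information enters through a convex functional $f$, and each step is penalized by a Bregman distance to the current iterate. Norm convergence was proved for particular inner methods by Jin [9], Jin and Yang [12], and Margotti and Hafemann [16]. Margotti, Pauleti, and Rieder [17] gave a unified theory, which is our starting point. Their main results [17, Thms. 4.6 and 4.10] require $f$ uniformly convex, $X$ reflexive, $Y$ Fréchet smooth, and, for noisy data, a stable inner iteration. Uniform convexity is used in all four papers, and in recent work on Landweber-type methods [11]. It excludes total variation and the $\ell^1$-norm unless a uniformly convex term is added, which changes the solution that is selected.

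Several related results are known. The linear Bregman iteration with Hilbert space data has a theory for general convex penalties [6]. For nonlinear problems, Bachmayr and Burger [1] studied Bregman iterations, including a Levenberg–Marquardt scheme, with penalties of total variation type and Hilbert space data. Their convergence statements are of weak\* subsequential type. Gauss–Newton methods with a fixed convex penalty or constraint are treated in [13, 14]; in [14], subsequential convergence in a weak topology is shown for cone constants below $1/3$. Compactness was used in place of the classical stability argument by Clason and Nhu [2] in Hilbert spaces, and by Real and Jin [18] for Landweber iteration with a uniformly convex penalty and a general data space.

**Main contributions of this work.** We assume the tangential cone condition with a constant $\eta<1$. We also assume that the Bregman distance to the initial guess has sequentially compact sublevel sets in the norm, weak, or weak\* topology.

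1. We prove convergence and regularization theorems (Theorems 4.5 and 4.6) that need neither strict convexity of $f$ nor reflexivity of $X$. They give subsequential convergence of the iterates, the penalty values, and the Bregman distances. The convergence is in norm if $f$ has the Kadec property. Our generic assumptions concern complete outer steps only. Under a compactness condition (K) on $F'$, neither stability nor smoothness of $Y$ is needed. The two main theorems of [17] are special cases.
2. We give a method that satisfies the generic assumptions and terminates for every such $f$ and every $\eta<1$, with $f$ restricted to the set where the cone condition holds (Theorem 5.3). Any solver that closes the duality gap of a convex projection problem can serve as inner iteration. The regularization theorem applies to this method under (K), and also when $Y$ is Fréchet smooth and $f$ has the Kadec property.
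3. For continuous penalties of superlinear growth on separable reflexive spaces, and Fréchet smooth data spaces, we show that the Kadec property is necessary and sufficient for this method to regularize in norm (Corollary 6.2).

We do not prove convergence rates, and we do not claim that (K) or stability is necessary.

Section 2 collects the convex analysis that we use. Section 3 describes the iteration and Section 4 contains the generic theory. Section 5 verifies its assumptions for concrete methods. Section 6 proves the necessity of the Kadec property, and Appendix A contains a stability proof.

## 2. Bregman distances and the Kadec property

Let $\mathcal T$ be the norm topology of $X$, its weak topology, or, if $X$ is a dual space, its weak\* topology. Sequences that converge in $\mathcal T$ are bounded, and hence so are $\mathcal T$-sequentially compact sets. The $\mathcal T$-sequentially continuous functionals form a norm closed subspace $X^*_{\mathcal T}$ of $X^*$. In the first two cases it is all of $X^*$.

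Let $f\colon X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous (l.s.c.), with conjugate $f^*$. Put
$$\Delta(x,\xi):=f(x)+f^*(\xi)-\langle\xi,x\rangle\in[0,\infty].$$
This expression is convex in $x$ and vanishes exactly when $\xi\in\partial f(x)$. If $\xi\in\partial f(u)$, it equals the Bregman distance $f(x)-f(u)-\langle\xi,x-u\rangle$. For $x,z\in\operatorname{Dom}(f)$ and $\xi,\xi'\in\operatorname{Dom}(f^*)$ we have
$$\Delta(x,\xi)-\Delta(z,\xi)=f(x)-f(z)-\langle\xi,x-z\rangle, \tag{3}$$
$$\Delta(x,\xi)-\Delta(x,\xi')=\Delta(z,\xi)-\Delta(z,\xi')+\langle\xi'-\xi,x-z\rangle, \tag{4}$$
$$\Delta(x,\xi)+\Delta(z,\xi)\ge f(x)+f(z)-2f\big(\tfrac{x+z}2\big). \tag{5}$$
The last inequality is a restatement of $\Delta(\frac{x+z}2,\xi)\ge0$.

We say that $f$ has the *Kadec property* if
$$z_j\xrightarrow{\mathcal T}z\quad\text{and}\quad f(z_j)\to f(z)<\infty\qquad\text{imply}\qquad\|z_j-z\|\to0.$$
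If $f$ is uniformly convex with modulus $\varphi$, the right side of (5) is at least $\varphi(\|x-z\|)/2$. Weak lower semicontinuity then shows that $f$ has the Kadec property for the weak topology. The $\ell^1$-norm has it for the weak\* topology of $\ell^1=c_0^*$, although it is not strictly convex.

We call $Y$ *Fréchet smooth* if its norm is Fréchet differentiable away from zero; [17] uses the term locally uniformly smooth. In this case Šmulian's lemma [3, Thm. I.1.4] applies: if $r\ne0$, $\|w_j\|=1$, and $\langle w_j,r\rangle\to\|r\|$, then $(w_j)$ converges in the norm of $Y^*$.

## 3. The inexact Newton method

Fix $x_0$ and $\xi_0\in\partial f(x_0)$, and set $u_0:=x_0$. At the iterate $x_n$ write
$$A_n:=F'(x_n),\qquad b_n:=y^\delta-F(x_n),\qquad r_n(x):=b_n-A_n(x-x_n).$$
The inner iteration returns $u_{n+1}\in X$, $w_n\in Y^*$, and $g_n\in X^*$. The outer step is
$$\xi_{n+1}=\xi_n+A_n^*w_n+g_n,\qquad x_{n+1}=x_n+t_n(u_{n+1}-x_n),\qquad 0<t_n\le1. \tag{6}$$
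It is repeated up to the discrepancy index
$$n_\delta:=\inf\{n\mid\|b_n\|\le\tau\delta\},\qquad\tau>1. \tag{7}$$
We call the resulting sequence a *run*. The methods of [17] have this form with $t_n=1$. The term $g_n$ is needed only for their mixed gradient-Tikhonov methods.

Those methods recover the primal iterate as $\nabla f^*(\xi_{n+1})$, which need not exist for general $f$. We therefore describe an instance of (6) that avoids this map. Define
$$\Phi_n(w):=f^*(\xi_n)-f^*(\xi_n+A_n^*w)+\langle w,b_n+A_nx_n\rangle,$$
so that, for $x\in\operatorname{Dom}(f)$,
$$\Delta(x,\xi_n+A_n^*w)=\Delta(x,\xi_n)+\langle w,r_n(x)\rangle-\Phi_n(w). \tag{8}$$
Let $\eta$ be the cone constant from (A.4) below. Put $\bar t:=(1-\eta)/4$ and choose parameters with
$$\bar\mu:=\eta+\frac{1+\eta}\tau<\mu_{\min}\le\mu_{\max}<1,\quad 0<\mu_0\le\mu_{\min},\quad 0<\beta<1-\mu_{\max},\quad\gamma\ge0.$$
This is possible whenever $\tau>(1+\eta)/(1-\eta)$. A pair $(u,w)\in X\times Y^*$ is *accepted* if

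- (T.1) $\|r_n(u)\|\le\mu_{\max}\|b_n\|$;
- (T.2) $\Phi_n(w)\ge\mu_{\min}\|w\|\,\|b_n\|$;
- (T.3) $\Delta(u,\xi_n+A_n^*w)+\max\{\|r_n(u)\|,\mu_0\|b_n\|\}\,\|w\|-\langle w,r_n(u)\rangle\le\gamma\delta$.

> **Algorithm 1** (REGINN with a convex stability term).
> Set $n=0$. While $\|b_n\|>\tau\delta$:
>
> 1. Run any inner iteration until it yields an accepted pair $(u_{n+1},w_n)$.
> 2. Let $t_n$ be the largest $t\in\{1,\bar t,\bar t/2,\bar t/4,\dots\}$ with
> $$\|y^\delta-F(x_n+t(u_{n+1}-x_n))\|\le(1-\beta t)\|b_n\|. \tag{9}$$
> 3. Perform (6) with $g_n=0$ and increase $n$ by one.

**Remark 3.1.** Rule (9) is the usual backtracking rule for inexact Newton methods [4]. It damps only the primal step, so $\xi_n$ is in general not a subgradient at $x_n$. Approximate subgradients, as permitted by (T.3), were used for the Landweber–Kaczmarz method in [10].

## 4. Convergence analysis

Write $R:=\Delta(\cdot,\xi_0)$ for the Bregman distance to the initial guess.

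**Assumption 1.**

- (A.1) $f$ is proper, convex, and l.s.c., and $\xi_0\in\partial f(x_0)\cap X^*_{\mathcal T}$. The sets $\{R\le c\}$ are $\mathcal T$-sequentially compact.
- (A.2) $U\subseteq\mathcal D(F)$ is convex, $\mathcal T$-sequentially closed, and contains $x_0$. The set $S:=\{z\in U\cap\operatorname{Dom}(f)\mid F(z)=y\}$ contains a point $x^\star$.
- (A.3) $F'\colon U\to\mathcal L(X,Y)$ is bounded and continuous. For $x,z\in U$ we have $F(x)-F(z)=\int_0^1F'(z+t(x-z))(x-z)\,dt$ and $\mathcal R(F'(x)^*)\subseteq X^*_{\mathcal T}$.
- (A.4) For some $\eta\in[0,1)$ and all $x,z\in U$,
$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|.$$

By (A.1), both $R$ and $f$ are $\mathcal T$-sequentially l.s.c. By (A.3), each $F'(x)$ maps $\mathcal T$-convergent sequences to weakly convergent ones. By (A.4),
$$(1-\eta)\|F(x)-F(z)\|\le\|F'(z)(x-z)\|\le(1+\eta)\|F(x)-F(z)\|. \tag{10}$$

Our second assumption concerns the steps. Put $E_n:=\|w_n\|\|b_n\|+\|g_n\|$.

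**Assumption 2.** There are $\kappa>0$ and $\gamma\ge0$, independent of the data, such that the following hold for all $n<n_\delta$.

- (B.1) $\Delta(z,\xi_{n+1})+\kappa E_n\le\Delta(z,\xi_n)$ for every $z\in S$.
- (B.2) $u_{n+1}\in U$ and $\Delta(u_{n+1},\xi_{n+1})\le\gamma\delta$.
- (B.3) Either the run is *undamped*, meaning that all $t_n$ equal one, or it is *damped*, meaning that all steps satisfy
$$\|r_n(u_{n+1})\|\le\|b_n\|,\qquad\|b_{n+1}\|\le\|b_n\|,\qquad t_n\in(0,\bar t\,]\cup\{1\}.$$
- (B.4) Either the method always has $g_n=0$, and we put $d:=0$, or $g_n\in X^*_{\mathcal T}$ and $d:=\operatorname{diam}U<\infty$.

It follows that $x_n\in U\cap\operatorname{Dom}(f)$ and $\xi_n\in X^*_{\mathcal T}\cap\operatorname{Dom}(f^*)$. We use the notation
$$D_n:=\Delta(x^\star,\xi_n),\qquad L:=1+\frac2{1-\eta},\qquad C:=1+\frac{4(L+1)+d}\kappa,\qquad c_\delta:=CD_0+\gamma\delta.$$
The sequence $(D_n)$ is nonincreasing. For $x\in U$, (10) gives
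$$\|r_n(x)\|\le\|b_n\|\quad\Longrightarrow\quad\|A_n(x-x_n)\|\le2\|b_n\|\ \text{ and }\ \|F(x)-y^\delta\|\le L\|b_n\|. \tag{11}$$

An index $m\le n_\delta$ is a *record* if $\|b_m\|\le\|b_n\|$ for all $n\le m$. The use of such indices goes back to [8]. A finite $n_\delta$ is a record, and so is every index of a damped run. For $\varepsilon>0$ let $k(\varepsilon)$ be the first index $k$ with $\|b_k\|\le\varepsilon$, if there is one. It is a record, and (B.1) yields
$$\sum_{n<k(\varepsilon)}\|w_n\|\le\frac{D_0}{\kappa\varepsilon}. \tag{12}$$

Assumptions 1 and 2 are in force for the rest of this section.

**Lemma 4.1.** *Let $z_j\in U$, $\sup_jR(z_j)<\infty$, $F(z_j)\to y$, and $z_j\xrightarrow{\mathcal T}z$. Then $z\in S$ and $\|F'(x^\star)(z_j-z)\|\to0$.*

*Proof.* We have $z\in U$ and $R(z)<\infty$. By (10), $F'(x^\star)(z_j-x^\star)\to0$ in norm. The weak limit of this sequence is $F'(x^\star)(z-x^\star)$, which therefore vanishes. Now (10) gives $F(z)=y$. ∎

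The next lemma takes over the role of uniform convexity. At every point with small residual, the change of $\Delta$ is controlled by its decrease at a solution.

**Lemma 4.2.** *Let $k\le m\le n_\delta$, and let $x\in U\cap\operatorname{Dom}(f)$ satisfy $\|F(x)-y^\delta\|\le L\|b_n\|$ for $k\le n<m$. Then, for every $z\in S$,*
$$|\Delta(x,\xi_k)-\Delta(x,\xi_m)|\le C\,[\Delta(z,\xi_k)-\Delta(z,\xi_m)].$$
*Every $x\in S$ satisfies the hypothesis.*

*Proof.* For $n<n_\delta$ we have $\|y-y^\delta\|\le\|b_n\|$, which proves the last sentence. For $k\le n<m$, (10) gives
$$\|A_n(x-z)\|\le2\|F(x)-F(x_n)\|+2\|F(z)-F(x_n)\|\le4(L+1)\|b_n\|.$$
Hence $|\langle\xi_{n+1}-\xi_n,x-z\rangle|\le(4(L+1)+d)E_n$. Sum over $n$ and use (B.1) and (4). ∎

**Lemma 4.3.** *Let $m$ be a record. Then $R(x_m)\le c_\delta$ and $R(u_m)\le c_\delta$. If $\|b_m\|\le\varepsilon$ and $k=k(\varepsilon)$, then*
$$\Delta(x_m,\xi_k)\le C(D_k-D_m)+\gamma\delta+2c_\delta\big(\|b_m\|/\varepsilon\big)^{\bar t}. \tag{13}$$

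*Proof.* In an undamped run $x_m=u_m$. Lemma 4.2 and (B.2) give $\Delta(x_m,\xi_k)\le\gamma\delta+C(D_k-D_m)$ for every $k\le m$. This proves all claims.

Let the run be damped. By (11) and the monotonicity of the residuals, $\|F(u_i)-y^\delta\|\le L\|b_n\|$ for $n<i$. Thus
$$\Delta(u_i,\xi_k)\le\gamma\delta+C(D_k-D_m)\qquad\text{for all }0\le k\le i\le m. \tag{14}$$
Since $x_m$ is a convex combination of $u_0,\dots,u_m$, we obtain the bounds on $R$, and also (13) if $k(\varepsilon)=0$.

Let $k=k(\varepsilon)\ge1$. Then $x_m$ is a convex combination of $x_{k-1},u_k,\dots,u_m$, in which $x_{k-1}$ has the weight $\theta=\prod_{n=k-1}^{m-1}(1-t_n)$. Lemma 4.2 on the index range from $0$ to $k$ gives
$$\Delta(x_{k-1},\xi_k)\le R(x_{k-1})+CD_0\le2c_\delta.$$
In view of (14), it remains to show $\theta\le(\|b_m\|/\varepsilon)^{\bar t}$. This is clear if one of the factors vanishes. Otherwise all these $t_n$ are at most $\bar t$, and (10) and (11) give
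$$\|b_{n+1}\|\ge\Big(1-\frac{2t_n}{1-\eta}\Big)\|b_n\|=\Big(1-\frac{t_n}{2\bar t}\Big)\|b_n\|\ge e^{-t_n/\bar t}\|b_n\|.$$
Therefore $\theta\le\exp(-\sum_{n=k-1}^{m-1} t_n)\le(\|b_m\|/\|b_{k-1}\|)^{\bar t}$. Finally, $\|b_{k-1}\|>\varepsilon$. ∎

Now consider a sequence of runs with noise levels $\delta_j\ge0$, $\delta_j\to0$. We mark the quantities of the $j$-th run by a superscript $j$, and write $k_j(\varepsilon)$ for its index $k(\varepsilon)$.

**Assumption 3.** For each $\varepsilon>0$, the index $k_j(\varepsilon)$ exists for large $j$. Moreover, at least one of the following holds.

- (C.1) All $g_n^j$ vanish, and $F$ satisfies
$$h_j\xrightarrow{\mathcal T}0\ \text{ and }\ \|F'(x^\star)h_j\|\to0\quad\Longrightarrow\quad\sup_{x\in U}\|F'(x)h_j\|\to0. \tag{K}$$
- (C.2) For each $\varepsilon>0$, the sequence $(\xi^j_{k_j(\varepsilon)})_j$ is relatively norm compact in $X^*$.

Condition (K) involves neither the inner method nor the smoothness of $Y$. It holds automatically if $\mathcal T$ is the norm topology or if $F$ is linear. More generally, it holds if
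$$\|F'(x)h\|\le c\|F'(x^\star)h\|+\|Bh\|\qquad(x\in U,\ h\in X)$$
for a linear operator $B$ that is sequentially continuous from $\mathcal T$ to a norm topology. For the weak topology, any compact $B$ will do. Condition (C.2) is a weak form of stability.

**Lemma 4.4.** *Let Assumption 3 hold. Suppose that $e_i:=\lim_jD^j_{k_j(1/i)}$ exists for each $i\ge1$, and put $e:=\inf_ie_i$. Let $m_j$ be records with*
$$\|b^j_{m_j}\|\to0,\qquad D^j_{m_j}\to e,\qquad z_j:=x^j_{m_j}\xrightarrow{\mathcal T}z.$$
*Then $z\in S$, $f(z_j)\to f(z)$, and $\Delta(z,\xi^j_{m_j})\to0$.*

*Proof.* Lemmas 4.1 and 4.3 give $z\in S$ and $F'(x^\star)(z_j-z)\to0$. Fix $i$ and put $\zeta_j:=\xi^j_{k_j(1/i)}$.

We claim that $\langle\zeta_j,z_j-z\rangle\to0$. Under (C.1), this follows from (K) and $\xi_0\in X_{\mathcal T}^*$, because (12) gives
$$|\langle\zeta_j-\xi_0,z_j-z\rangle|\le\frac{iD_0}\kappa\sup_{x\in U}\|F'(x)(z_j-z)\|.$$
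Under (C.2), it holds because $(z_j)$ is bounded and all norm cluster points of $(\zeta_j)$ lie in $X^*_{\mathcal T}$.

From (3) and (13) we now obtain
$$\limsup_j\big[\Delta(z,\zeta_j)+f(z_j)-f(z)\big]=\limsup_j\Delta(z_j,\zeta_j)\le C(e_i-e).$$
Here $\Delta(z,\zeta_j)\ge0$ and $\liminf_j f(z_j)\ge f(z)$. So both $\Delta(z,\zeta_j)$ and $f(z_j)-f(z)$ have upper limit at most $C(e_i-e)$. By (B.1), $\Delta(z,\xi^j_{m_j})\le\Delta(z,\zeta_j)$ for large $j$. Taking the infimum over $i$ completes the proof. ∎

### 4.1. Exact data

**Theorem 4.5 (Convergence).** *Let Assumptions 1 and 2 hold with $\delta=0$, and let $\inf_n\|b_n\|=0$. Then the run either stops at a point of $S$ or has the following properties.*

1. *There are infinitely many records $m$, and every subsequence of the record iterates $x_m$ has a $\mathcal T$-convergent subsequence.*
2. *If such a subsequence converges to $z$, then $z\in S$ and $f(x_m)\to f(z)$ along it. Moreover, $\Delta(z,\xi_n)\to0$ along the whole run. If $f$ has the Kadec property, the subsequence converges in norm.*
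3. *If $f$ is strictly convex, the record iterates have a single $\mathcal T$-limit. If $f$ is uniformly convex and the run is undamped, the whole sequence $(x_n)$ converges to it in norm.*

*Proof.* If the run does not stop, all $b_n$ are nonzero. Hence $k(1/i)\to\infty$, and the residuals tend to zero along the records. Part 1 follows from Lemma 4.3 and (A.1).

For part 2, apply Lemma 4.4 to the sequence in which every run equals the given one. Then (C.2) is trivial and $e=\lim_nD_n$. Monotonicity (B.1) extends $\Delta(z,\xi_m)\to0$ to all indices.

If $z,z'$ are two limits, (5) with $\xi=\xi_n$ gives $f(z)+f(z')\le2f(\frac{z+z'}2)$. Strict convexity then forces $z=z'$. In an undamped run $\Delta(x_n,\xi_n)=0$, so for uniformly convex $f$, (5) gives $\varphi(\|x_n-z\|)\le2\Delta(z,\xi_n)\to0$. ∎

### 4.2. Regularization property

**Theorem 4.6 (Regularization).** *Let $\delta_j>0$ and $\delta_j\to0$. Let Assumptions 1, 2, and 3 hold, and let $N_j:=n_{\delta_j}$ be finite. Then every subsequence of $(x^j_{N_j})$ has a $\mathcal T$-convergent subsequence. If a subsequence converges in $\mathcal T$ to $\hat x$, then $\hat x\in S$ and, along this subsequence,*
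$$f(x^j_{N_j})\to f(\hat x),\qquad\Delta(\hat x,\xi^j_{N_j})\to0. \tag{15}$$
*If $f$ has the Kadec property, then also $\|x^j_{N_j}-\hat x\|\to0$.*

*Proof.* Lemmas 4.1 and 4.3 give the compactness statement and $\hat x\in S$. This part does not use Assumption 3.

It suffices to prove (15) along a further subsequence of any subsequence converging to $\hat x$. We may therefore pass to subsequences freely. By a diagonal argument, the limits $e_i$ of Lemma 4.4 exist. They decrease to $e$. Choose $i_j\to\infty$ so slowly that, for large $j$, we have $\tau\delta_j\le1/i_j$ and
$$|D^j_{m_j}-e_{i_j}|\le1/i_j,\qquad\text{where } m_j:=k_j(1/i_j)\le N_j.$$
By Lemma 4.3 we may assume $x^j_{m_j}\xrightarrow{\mathcal T}z$. Lemma 4.4 gives $z\in S$ and $\Delta(z,\xi^j_{m_j})\to0$.

This auxiliary solution controls the rest of the run. Indeed, Lemma 4.2 with $x=x^\star$ yields
$$0\le D^j_{m_j}-D^j_{N_j}\le C\,\Delta(z,\xi^j_{m_j})\to0.$$
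Thus $D^j_{N_j}\to e$. A second application of Lemma 4.4, now with the records $N_j$, proves (15). The last assertion follows from the definition of the Kadec property. ∎

By (A.1) and Lemma 4.1, $R$ attains its minimum on $S$. The limits are almost minimal even without a condition on null spaces.

**Corollary 4.7.** *Suppose that all $g_n$ vanish. Every limit $\hat x$ in Theorem 4.5(2) or Theorem 4.6 satisfies*
$$R(\hat x)\le(1+4\eta/\kappa)\min_SR.$$
*If $\mathcal N(F'(x^\star))\subseteq\mathcal N(F'(x))$ for all $x\in U$, then $R(\hat x)=\min_SR$. If, in addition, the minimizer is unique, the whole sequence in Theorem 4.6 converges to it.*

*Proof.* Let $x^\dagger$ be a minimizer. By (A.4), for $n<n_\delta$,
$$\|A_n(\hat x-x^\dagger)\|\le2\eta\|y-F(x_n)\|\le4\eta\|b_n\|.$$
By (B.1), $\sum_nE_n\le R(x^\dagger)/\kappa$. Hence (4) gives, for $N\le n_\delta$,
$$R(\hat x)-R(x^\dagger)\le\Delta(\hat x,\xi_N)+\sum_{n<N}\langle w_n,A_n(\hat x-x^\dagger)\rangle\le\Delta(\hat x,\xi_N)+\frac{4\eta}\kappa R(x^\dagger).$$
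Now pass to the limit. By (10), $\hat x-x^\dagger\in\mathcal N(F'(x^\star))$, so the sum vanishes under the null space condition. ∎

## 5. Verification of the assumptions

### 5.1. Uniformly convex penalties

We show that Theorems 4.6 and 4.10 of [17] are special cases of our results. Adopt their hypotheses and notation. We read their Assumption 2 as valid for every solution in $B_\rho(x_0)\cap\operatorname{Dom}(f)$. It is used in this way in [17], where monotonicity is applied to the limit of the iteration.

Take the weak topology and $U=\{x\mid\|x-x^\star\|\le\rho/2\}\subseteq B_\rho(x_0)$. The proof of [17, Thm. 4.2] shows that all iterates lie in $U$. Our Assumption 1 holds because $X$ is reflexive and $R\ge\varphi(\|\cdot-x_0\|)$. Their Assumption 4 gives (6) with $t_n=1$ and
$$w_n=-\sum_{k<k_n}\lambda_{n,k}J_r(v_{n,k}),\qquad g_n=-\sum_{k<k_n}\lambda_{n,k}\alpha_{n,k}\gamma_{n,k}.$$
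Put
$$\Sigma_n:=\sum_{k<k_n}\lambda_{n,k}\|v_{n,k}\|^{r-1}\|A_ns_{n,k}-b_n\|.$$
Each residual in this sum is at least $\mu_{\min}\|b_n\|$, so $E_n\le(\mu_{\min}^{-1}+c_1)\Sigma_n$. Inequality (20) of [17] gives $C_0\Sigma_n\le\Delta(z,\xi_n)-\Delta(z,\xi_{n+1})$ with a constant $C_0>0$. Thus our Assumption 2 holds with $\gamma=0$.

If $\|b_n\|>\varepsilon$, their Assumption 3 gives $\Sigma_n\ge\mu_{\min}\varepsilon\,h(\mu_{\min}\varepsilon)>0$. Therefore $n_\delta<\infty$ for $\delta>0$, $\inf_n\|b_n\|=0$ for $\delta=0$, and $k_j(\varepsilon)$ is bounded in $j$. Their stability theorem [17, Thm. 4.9] provides, for each fixed $n\le\limsup_j n_{\delta_j}$, a subsequence along which $\xi^j_n$ converges. Applied to subsequences on which $k_j(\varepsilon)$ is constant, it gives (C.2). Since $f$ has the Kadec property, Theorems 4.5 and 4.6 yield their two theorems.

Two hypotheses of [17] can be dropped. If $c_1=0$ and (K) holds, their stability Assumption 5 is unnecessary. Also, the condition $x^\dagger\in\operatorname{int}(\operatorname{Dom}(f))$ in [17, Cors. 4.7 and 4.11] is unnecessary. To see this, take $x^\star=x^\dagger$. Any $z\in S$ with $R(z)\le R(x^\dagger)<\varphi(\rho/2)$ lies within $\rho/2$ of $x_0$ and hence equals $x^\dagger$. So our Corollary 4.7 applies.

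### 5.2. General convex penalties

Let Assumption 1 hold, and let $\operatorname{Dom}(f)\subseteq U$. The latter is achieved by adding the indicator function $\iota_U$ to $f$, which preserves Assumption 1 and the Kadec property.

For $\mu_{\min}\|b_n\|\le\varrho\le\mu_{\max}\|b_n\|$ consider the Bregman projection problem and its dual,
$$\min\{\Delta(x,\xi_n)\mid\|r_n(x)\|\le\varrho\},\qquad\max_{w\in Y^*}\{\Phi_n(w)-\varrho\|w\|\}. \tag{16}$$
This is the projection form of the parameter choices in [7, 16].

**Proposition 5.1.** *Every accepted pair leads to a step of Algorithm 1 that satisfies Assumption 2, in the damped form, with $\kappa=\mu_{\min}-\bar\mu$.*

*If $\|b_n\|>\tau\delta$, both problems in (16) are solvable and their values agree. Every feasible pair $(u,w)$ with duality gap at most $\gamma\delta$ is accepted, after $w$ has been replaced by $0$ in case its dual value is negative.*

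In particular, for $\gamma\delta>0$, any solver producing feasible pairs whose duality gaps tend to zero reaches an accepted pair in finitely many steps. Its iterates need not be monotone in any sense.

*Proof.* We use induction on $n$. For $z\in S$, (A.4) gives
$$\|r_n(z)\|\le\delta+\eta(\|b_n\|+\delta)\le\bar\mu\|b_n\|. \tag{17}$$
Together with (8) and (T.2), this proves (B.1). Test (T.3) implies (B.2).

For an accepted $u$, put $s=u-x_n$. Since $b_n-tA_ns=(1-t)b_n+t\,r_n(u)$, we have for $0<t\le1$
$$\|y^\delta-F(x_n+ts)\|\le\big(1-t(1-\mu_{\max})\big)\|b_n\|+t\|s\|\max_{0\le t'\le t}\|F'(x_n+t's)-A_n\|. \tag{18}$$
So (9) holds for small $t$. The line search is finite, and (B.3) holds.

We turn to (16). Let $x\in\operatorname{Dom}(f)$ be feasible. By (11), $\|F(x)-y^\delta\|\le L\|b_i\|$ for all $i\le n$. Lemma 4.2, applied to the steps already taken, yields
$$R(x)\le\Delta(x,\xi_n)+CD_0.$$
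Hence minimizing sequences lie in a sublevel set of $R$, even though $\Delta(\cdot,\xi_n)$ need not be coercive. The objective is $\mathcal T$-sequentially l.s.c. and the feasible set is $\mathcal T$-sequentially closed. So a minimizer exists.

By (17), $x^\star$ is strictly feasible and has finite objective value. Also $\Phi_n(w)=\inf_x\{\Delta(x,\xi_n)+\langle w,r_n(x)\rangle\}$. Under this Slater condition, the Fenchel–Rockafellar theorem [5, Ch. III] gives dual attainment and equality of the two values.

Finally, $w=0$ has dual value zero, so the stated replacement does not increase the gap. Feasibility gives (T.1), and a nonnegative dual value gives (T.2). By (8), the gap equals
$$\Delta(u,\xi_n+A_n^*w)+\varrho\|w\|-\langle w,r_n(u)\rangle,$$
which dominates the left side of (T.3). ∎

If $f$ has flat pieces, the multiplier $w_n$ can vanish. Termination therefore cannot be deduced from the decrease of Bregman distances, as it is in [17]. We use the line search instead.

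Fix an upper bound $\bar\delta$ for the noise levels. By Lemma 4.3, all $x_n$ and $u_n$ lie in $\{R\le c_{\bar\delta}\}$. Let $d_0>0$ bound the diameter of this set.

**Lemma 5.2.** *For $\bar x\in U$ and $\varepsilon>0$ there are $a,t_*>0$ such that every step with $\delta\le\bar\delta$, $\|x_n-\bar x\|\le a$, and $\|b_n\|\ge\varepsilon$ has $t_n\ge t_*$.*

*Proof.* Choose $a$ so that $\|F'(x)-F'(x')\|\le(1-\mu_{\max}-\beta)\varepsilon/d_0$ for all $x,x'\in U$ within distance $2a$ of $\bar x$. By (18), every $t\le\min\{1,a/d_0\}$ satisfies (9). Take $t_*=\min\{\bar t,a/(2d_0)\}$. ∎

**Theorem 5.3.** *Let Assumption 1 hold, with any $\eta<1$, and let $\operatorname{Dom}(f)\subseteq U$. Then Algorithm 1 has the following properties, however the accepted pairs are chosen.*

1. *For $\delta>0$ it terminates. For $\delta=0$ it satisfies the hypotheses of Theorem 4.5, and every index is a record.*
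2. *The conclusions of Theorem 4.6 and Corollary 4.7 hold if $F$ satisfies* (K). *They also hold if $Y$ is Fréchet smooth and $f$ has the Kadec property.*
3. *If $\Lambda:=(\mu_{\max}+\eta)/(1-\eta)\le1-\beta$, then all $t_n$ equal one and $n_\delta=O(|\log\delta|)$ as $\delta\to0$. Such parameters exist if $\eta<1/3$.*

*Proof.* Suppose that a run is infinite and $\|b_n\|\ge\varepsilon>0$ for all $n$. By (9), $\sum_nt_n<\infty$. Since $\|x_{n+1}-x_n\|\le d_0t_n$, the iterates converge in norm to some $\bar x\in U$. Lemma 5.2 now contradicts $t_n\to0$. This proves part 1.

In part 2, the first hypothesis is (C.1). The second implies (C.2), as shown in Appendix A.

For an accepted $u$, (A.4) gives
$$\|y^\delta-F(u)\|\le\mu_{\max}\|b_n\|+\eta\big(\|y^\delta-F(u)\|+\|b_n\|\big).$$
Thus $\|y^\delta-F(u)\|\le\Lambda\|b_n\|$, as in [17, Cor. 4.4]. If $\eta<1/3$ and $\tau$ is large, we can choose $\bar\mu<\mu_{\max}<1-2\eta$, so that $\Lambda<1$. This proves part 3. ∎

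**Example 5.4.** In both cases below, $F$ is assumed to satisfy (A.2)–(A.4).

a) Let $X=L^p(\Omega)$ with $1\le p<\infty$ and $\Omega$ a bounded Lipschitz domain. Let $U$ be given by constant pointwise lower and upper bounds. Take $f=\mathrm{TV}+\iota_U$, a constant $x_0\in U$, and $\xi_0=0$. The sublevel sets are norm compact, so (K) is automatic. For every Banach space $Y$, the outputs converge along subsequences in $L^p$ to solutions, and their total variations converge to that of the limit.

b) Let $X=\ell^1$ with its weak\* topology, $f=\|\cdot\|_1+\iota_U$, and $x_0=0$, $\xi_0=0$. If $Y$ is Fréchet smooth or (K) holds, the outputs converge along subsequences to solutions in the $\ell^1$-norm.

**Remark 5.5.** The added constraint can be inactive. Suppose that Assumption 1 holds with $U=\{R\le c\}$ for some $c>CR(x^\star)$, and run Algorithm 1 with $f+\iota_U$ and $\gamma=0$. Lemma 4.3 gives $R(u_n)<c$. Every segment from $u_n$ to a point of $\operatorname{Dom}(f)$ therefore starts inside $U$. By convexity, $\xi_n\in\partial(f+\iota_U)(u_n)$ implies $\xi_n\in\partial f(u_n)$.

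### 5.3. Tikhonov–Phillips steps

This inner method lies outside the generic framework of [17]; see their Remark 6.2. It fits into ours if the first trial parameter does not yet meet the inner discrepancy test. For $p>1$ put
$$T_\lambda(x):=\frac\lambda p\|r_n(x)\|^p+\Delta(x,\xi_n).$$

**Proposition 5.6.** *Let $0<\lambda'<\lambda\le\sigma\lambda'$ and $0<\mu<1$. Let $u'$ and $u$ minimize $T_{\lambda'}$ and $T_\lambda$, with*
$$\varrho:=\|r_n(u)\|<\mu\|b_n\|\le\varrho':=\|r_n(u')\|.$$
*Then $u$ and its multiplier $w$ satisfy* (T.1)–(T.3) *with $\gamma=0$, $\mu_{\max}=\mu$, $\mu_{\min}=\sigma^{-1/p}\mu$, and $\mu_0=\sigma^{-1/(p-1)}\mu$.*

*Proof.* The optimality condition provides $w$ with
$$\xi_n+A_n^*w\in\partial f(u),\qquad\|w\|=\lambda\varrho^{p-1},\qquad\langle w,r_n(u)\rangle=\lambda\varrho^p.$$
Let $w'$ be the corresponding multiplier for $u'$. Monotonicity of $\partial f$ gives
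$$0\le\langle w-w',r_n(u')-r_n(u)\rangle\le(\|w\|-\|w'\|)(\varrho'-\varrho).$$
So $\|w\|\ge\|w'\|$, and hence $\varrho\ge\sigma^{-1/(p-1)}\varrho'\ge\mu_0\|b_n\|$. This proves (T.3), and (T.1) is assumed.

Next, $T_\lambda(u)\ge T_{\lambda'}(u')\ge\lambda(\varrho')^p/(\sigma p)$. By (8) and Young's inequality,
$$\Phi_n(w)=T_\lambda(u)+\Big(1-\frac1p\Big)\lambda\varrho^p\ge\lambda\varrho^{p-1}\sigma^{-1/p}\varrho'\ge\mu_{\min}\|w\|\|b_n\|.\qquad∎$$

Such steps can be used in Algorithm 1 for any $\sigma>1$ and $\eta<\sigma^{-1/p}$, with $\tau$ large and $\mu$ close to one. For comparison, the undamped method in [17, Sec. 6] requires $\sigma<1+1/p$ and $\eta<1/\sigma-1+1/p$.

## 6. Necessity of the Kadec property

In this section $\mathcal T$ is the weak topology. We show that no choice of the inner method can make up for a failure of the Kadec property.

**Theorem 6.1.** *Let $X$ be separable, and let $f\colon X\to\mathbb R$ be continuous and satisfy* (A.1). *Suppose that*
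$$z_i\rightharpoonup z,\qquad f(z_i)\to f(z),\qquad\inf_i\|z_i-z\|>0,\qquad R(z)>0.$$
*Then there is an injective compact linear operator $A\colon X\to\ell^2$ with the following property. Take $F=A$, $U=X$, $\eta=0$, and $y=Az$. For every exact data run that satisfies Assumption 2 and $\inf_n\|b_n\|=0$, there are positive numbers $\varepsilon_j'\to0$ with*
$$\liminf_j\|x_{k(\varepsilon'_j)}-z\|>0.$$

*Proof.* Put $h_i:=z_i-z$ and $4c:=\inf_i\|h_i\|$. Since $R$ is continuous, there is $\ell\in X^*$ with $-\ell\in\partial R(z)$. The function
$$\alpha(v):=R(z)-R(z+v)$$
is concave and continuous. It satisfies $\alpha\le\ell$ and $\alpha(h_i)\to0$. For $v_0:=x_0-z$ we have $\alpha(v_0)=R(z)>0$. Put $\theta:=\alpha(v_0)/(2\ell(v_0))$, and call $v$ *good* if
$$\alpha(v)>\theta\ell(v)>0.$$
Then $v_0$ is good.

*Step 1. If a closed subspace $N$ of finite codimension contains a good vector $v$, it contains a weakly null sequence of good vectors of norm at least $c$.*

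Let $Q$ be a bounded projection onto $N$. Since $I-Q$ has finite rank, $q_i:=(I-Q)h_i\to0$ in norm. The vectors $p_i:=(h_i-q_i)/2$ lie in $N$, are weakly null, and satisfy $\liminf_i\|p_i\|\ge2c$. By concavity,
$$\alpha(p_i)\ge\tfrac12\alpha(h_i)+\tfrac12\alpha(-q_i)\to0.$$
Choose $s_i\in(0,1)$ with $s_i\to0$ and $\max\{-\alpha(p_i),0\}+|\ell(p_i)|=o(s_i)$. Then $\tilde v_i:=(1-s_i)p_i+s_iv$ satisfies
$$\alpha(\tilde v_i)\ge s_i\alpha(v)-o(s_i),\qquad\ell(\tilde v_i)=s_i\ell(v)+o(s_i).$$
For large $i$, these vectors have the required properties.

*Step 2. Construction of $A$.*

Choose functionals $\phi_1=\ell,\phi_2,\dots$ that separate the points of $X$. Start with $N_0=X$. Suppose that $N_{j-1}$ is closed, has finite codimension, and contains the good vector $v_{j-1}$. By Step 1 there is a good $v_j\in N_{j-1}$ with
$$\|v_j\|\ge c,\qquad|\phi_i(v_j)|\le1/j\quad(i\le j).$$
Choose $\psi_j\in X^*$ with $\psi_j(v_j)=1$ and $\|\psi_j\|\le1/c$. Define
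$$B_j\colon X\to\mathbb R^j,\qquad B_jx:=\big(\phi_i(x)-\phi_i(v_j)\psi_j(x)\big)_{i\le j},$$
and $N_j:=N_{j-1}\cap\mathcal N(B_j)$. Then $v_j\in N_j$, so the construction continues. Note that $B_lv_j=0$ for $l\le j$.

Put $\alpha_j:=\alpha(v_j)>0$, and choose integers $P_j\ge2$ with $P_j^{-1/4}\le\alpha_j/j$. Recursively choose $a_j>0$ so small that
$$a_j\|B_j\|\le2^{-j},\qquad a_j\|B_jv_i\|\le2^{-j}\varepsilon_iP_i^{-P_i}\quad(1\le i<j),$$
and then set $\varepsilon_j:=\min\{a_j\alpha_j/4,1/j\}$. Define $Ax:=(a_jB_jx)_j$, with values in the Hilbert sum of the spaces $\mathbb R^j$, which we identify with $\ell^2$. The operator $A$ is compact, and
$$\|Av_j\|\le\varepsilon_jP_j^{-P_j}. \tag{19}$$
If $Ax=0$, then $|\phi_i(x)|\le\|x\|/(cj)$ for all $j\ge i$. Hence $x=0$, and $A$ is injective.

*Step 3. The run lowers $R$ almost to the value $R(z+v_j)$.*

Consider a run as in the statement. Here $S=\{z\}$ and $\bar t=1/4$. Since $U$ is unbounded, $g_n=0$. Fix $j$ and write $P=P_j$.

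Among the levels $\varepsilon_jP^{-i}$, $0\le i\le P$, there are two consecutive ones, $\varepsilon$ and $\varepsilon_j':=\varepsilon/P$, such that $k:=k(\varepsilon)$ and $m:=k(\varepsilon'_j)$ satisfy $D_k-D_m\le D_0/P$. By (19), $\|A(x_m-z-v_j)\|\le2\varepsilon/P$. Using (4), (12), and (13), we get
$$\begin{aligned}R(x_m)-R(z+v_j)&\le\Delta(x_m,\xi_k)+\langle\xi_k-\xi_0,x_m-z-v_j\rangle\\&\le\frac{CD_0}P+\frac{2CD_0}{P^{1/4}}+\frac{2D_0}{\kappa P}\le\Big(3C+\frac2\kappa\Big)D_0\,\frac{\alpha_j}j.\end{aligned}$$
For large $j$, the vector $h:=x_m-z$ therefore satisfies $\ell(h)\ge\alpha(h)\ge\alpha_j/2$.

*Step 4. The iterate $x_m$ is far from $z$.*

We have $\|Ah\|\le\varepsilon_j\le a_j\alpha_j/4$. The first component of $B_jh$ gives $|\ell(h)-\ell(v_j)\psi_j(h)|\le\alpha_j/4$. Consequently,
$$\ell(v_j)\psi_j(h)\ge\alpha_j/4>\theta\ell(v_j)/4.$$
Thus $\|h\|\ge c\,\psi_j(h)>c\theta/4$ for all large $j$. ∎

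We say that Algorithm 1 *regularizes in norm* if every sequence of its outputs, for any data with noise levels $\delta_j\to0$, has a subsequence that converges in norm to a solution.

**Corollary 6.2.** *Let $X$ be separable and reflexive. Let $f\colon X\to\mathbb R$ be convex and continuous, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The following are equivalent.*

1. *$f$ has the Kadec property.*
2. *Algorithm 1, applied to $f+\iota_U$, regularizes in norm for all initial pairs and all problems that satisfy Assumption 1 with a Fréchet smooth $Y$.*
3. *Algorithm 1 regularizes in norm for all initial pairs and all solvable equations with an injective compact linear $F\colon X\to\ell^2$ and $U=X$.*

*Proof.* Condition (A.1) holds for every initial pair. Theorem 5.3 shows that 1 implies 2, and 3 is a special case of 2.

Suppose that the Kadec property fails at $z$. Since $\partial f(z)$ is bounded, we can choose $\xi_0\notin\partial f(z)$. Let $x_0$ minimize $f-\xi_0$. Then $R(z)>0$, and Theorem 6.1 provides an operator $A$. By Theorem 5.3, its conclusion applies to any exact data run of Algorithm 1. Such a run, stopped at $k(\varepsilon'_j)$, is also a run for the data $y^{\delta_j}=y$ with $\delta_j=\varepsilon'_j/\tau$. Its outputs stay away from the only solution $z$, so 3 fails. ∎

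Strict convexity is thus not sufficient. On $\ell^2$, the functional
$$f(x)=\max\Big\{x_1^2,\sum_{i\ge2}x_i^2\Big\}+\sum_{i\ge1}2^{-i}x_i^2$$
is strictly convex and satisfies the hypotheses of Corollary 6.2. It fails the Kadec property along $\mathbf e_1+\mathbf e_i\rightharpoonup\mathbf e_1$, where $\mathbf e_i$ are the unit vectors.

## Appendix A. Stability of Algorithm 1

Let Assumption 1 hold with $\operatorname{Dom}(f)\subseteq U$. Let $Y$ be Fréchet smooth, and let $f$ have the Kadec property. We prove (C.2) for runs of Algorithm 1 with $\delta_j\to0$. Fix $\varepsilon>0$, write $k_j=k_j(\varepsilon)$, and start from an arbitrary subsequence. Subsequences are not relabeled.

**Claim.** *If $n<k_j$ for large $j$ and $(x^j_n,\xi^j_n)\to(x,\xi)$ in norm, then $(x^j_{n+1},\xi^j_{n+1},t^j_n)$ has a norm convergent subsequence.*

Write $u^j=u^j_{n+1}$, $w^j=w^j_n$, and $r^j=r^j_n$. By (A.3), $A^j_n\to A:=F'(x)$ in operator norm. By Lemma 4.3 and (12), we may assume that
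$$u^j\xrightarrow{\mathcal T}u\in\operatorname{Dom}(f),\qquad\|w^j\|\to\nu,\qquad\varrho_j:=\max\{\|r^j(u^j)\|,\mu_0\|b^j_n\|\}\to\varrho.$$
Put $r:=y-F(x)-A(u-x)$. Then $r^j(u)\to r$ in norm and $r^j(u^j)\rightharpoonup r$. Hence $\varrho\ge\max\{\|r\|,\mu_0\varepsilon\}>0$.

The left side of (T.3) is the sum of the nonnegative terms $\Delta(u^j,\xi^j_{n+1})$ and $\varrho_j\|w^j\|-\langle w^j,r^j(u^j)\rangle$. Therefore
$$\Delta(u^j,\xi^j_{n+1})\to0,\qquad\langle w^j,r^j(u^j)\rangle\to\varrho\nu.$$
By (3),
$$f(u^j)-f(u)\le\Delta(u^j,\xi^j_{n+1})+\langle\xi^j_n,u^j-u\rangle+\langle w^j,r^j(u)-r^j(u^j)\rangle.$$
Since $\xi\in X^*_{\mathcal T}$, the upper limit of the right side is at most $\nu(\|r\|-\varrho)\le0$. Lower semicontinuity gives $f(u^j)\to f(u)$, and the Kadec property gives $u^j\to u$ in norm.

It follows that $\langle w^j,r\rangle\to\varrho\nu$. If $\nu=0$, then $w^j\to0$. If $\nu>0$, then $\|r\|=\varrho>0$, and $(w^j)$ converges by Šmulian's lemma. Finally, select a convergent subsequence of $(t^j_n)$ and use (6). This proves the claim.

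If $(k_j)$ has a constant subsequence, finitely many applications of the claim give a convergent subsequence of $(\xi^j_{k_j})$. It remains to exclude $k_j\to\infty$.

In that case, the claim and a diagonal argument give limits $x^j_n\to\tilde x_n$ and $t^j_n\to\tilde t_n$ for every $n$. For fixed $m$ and large $j$, (9) implies
$$\varepsilon<\|b^j_m\|\le\|b^j_0\|\exp\Big(-\beta\sum_{n<m}t^j_n\Big).$$
Hence $\sum_n\tilde t_n<\infty$. Since $\|\tilde x_{n+1}-\tilde x_n\|\le d_0\tilde t_n$, the points $\tilde x_n$ converge to some $\bar x\in U$.

Take $a$ and $t_*$ from Lemma 5.2 for $\bar x$ and $\varepsilon$. For every sufficiently large $n$ we have $\|\tilde x_n-\bar x\|<a$, and therefore $t^j_n\ge t_*$ for large $j$. Thus $\tilde t_n\ge t_*$ for all large $n$, which contradicts summability. This proves (C.2). ∎

## References

[1] M. Bachmayr and M. Burger, *Iterative total variation schemes for nonlinear inverse problems*, Inverse Problems, 25 (2009), 105004.

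[2] C. Clason and V. H. Nhu, *Bouligand–Levenberg–Marquardt iteration for a non-smooth ill-posed inverse problem*, arXiv:1902.10596.

[3] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[4] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., 4 (1994), pp. 393–422.

[5] I. Ekeland and R. Témam, *Convex Analysis and Variational Problems*, SIAM, Philadelphia, 1999.

[6] K. Frick and O. Scherzer, *Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method*, J. Integral Equations Appl., 22 (2010), pp. 217–257.

[7] M. Hanke, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems*, Inverse Problems, 13 (1997), pp. 79–95.

[8] M. Hanke, A. Neubauer, and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995), pp. 21–37.

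[9] Q. Jin, *Inexact Newton–Landweber iteration in Banach spaces with nonsmooth convex penalty terms*, SIAM J. Numer. Anal., 53 (2015), pp. 2389–2413.

[10] Q. Jin, *Landweber–Kaczmarz method in Banach spaces with inexact inner solvers*, Inverse Problems, 32 (2016), 104005.

[11] Q. Jin, *Convergence rates of Landweber-type methods for inverse problems in Banach spaces*, arXiv:2411.09113.

[12] Q. Jin and H. Yang, *Levenberg–Marquardt method in Banach spaces with general convex regularization terms*, Numer. Math., 133 (2016), pp. 655–684.

[13] B. Kaltenbacher, A. Klassen, and M. L. Previatti de Souza, *The Ivanov regularized Gauss–Newton method in Banach space with an a posteriori choice of the regularization radius*, arXiv:1910.01811.

[14] B. Kaltenbacher and M. L. Previatti de Souza, *Convergence and adaptive discretization of the IRGNM Tikhonov and the IRGNM Ivanov method under a tangential cone condition in Banach space*, arXiv:1707.07589.

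[15] A. Lechleiter and A. Rieder, *Towards a general convergence theory for inexact Newton regularizations*, Numer. Math., 114 (2010), pp. 521–548.

[16] F. Margotti and E. Hafemann, *Range-relaxed strategy applied to the Levenberg–Marquardt method with uniformly convex penalization term in Banach spaces*, Inverse Problems, 38 (2022), 095001.

[17] F. Margotti, M. Pauleti, and A. Rieder, *Inexact Newton regularizations with uniformly convex stability terms: a unified convergence analysis*, CRC 1173 Preprint 2023/12, Karlsruhe Institute of Technology, 2023.

[18] R. Real and Q. Jin, *A revisit on Landweber iteration*, Inverse Problems, 36 (2020), 075011.

[19] A. Rieder, *On the regularization of nonlinear ill-posed problems via inexact Newton iterations*, Inverse Problems, 15 (1999), pp. 309–327.
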